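# The attainable limit points of the central path in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a primal–dual strictly feasible semidefinite program of order $n$ whose central path ends at $(X^*,Z^*)$, and suppose that $t=n-\operatorname{rank}X^*-\operatorname{rank}Z^*$ is positive. Halická, de Klerk and Roos showed that the limit is the analytic center of a subset of the optimal set, which is defined through the path itself. We study where the limit can lie when the optimal sets and $t$ are prescribed. Let $\kappa$ be the Kiefer–Wolfowitz measure of deviation from the analytic center. We prove that $\kappa(X^*)\le\delta\le t-\kappa(Z^*)$ for some $\delta$ in an explicit finite set of rationals, whose largest element is $t-1+2^{-t}$. For any two optimal sets that are not single points, each such $\delta$ occurs with equality on both sides. If both optimal sets are polytopes, the condition describes exactly the pairs that are limits of central paths. The possible primal limits are exactly the points with $\kappa\le t-1+2^{-t}$ if the primal optimal set is a polytope or has dimension at most $t(t+1)/2-2$. For arbitrary optimal sets with $\operatorname{rank}Z^*\ge\operatorname{rank}X^*$, we give a necessary and a sufficient condition on the primal limit whose thresholds are $t$ and $t-\sqrt{8t}$.

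**Key words:** Semidefinite optimization, central path, analytic center, strict complementarity, inverse problem.

**AMS subject classification:** 90C51, 90C22

## 1 Introduction

Let $S^n$ be the space of real symmetric $n\times n$ matrices, with inner product $U\bullet V=\operatorname{tr}(UV)$. We write $X\in S^n_+$ or $X\succeq0$ if $X$ is positive semidefinite, and $X\in S^n_{++}$ or $X\succ0$ if it is positive definite. An instance of semidefinite optimization (SDO) is a pair of problems

$$(P):\qquad \min_X\{C\bullet X\ :\ A^i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\},$$

$$(D):\qquad \max_{y,Z}\Big\{b^Ty\ :\ \sum_{i=1}^m y_iA^i+Z=C,\ Z\succeq0\Big\}.$$

All instances in this paper, including those we construct, satisfy the following two assumptions.

**Assumption 1.1** *The matrices $A^1,\dots,A^m$ are linearly independent.*

**Assumption 1.2** *There are feasible solutions with $X\succ0$ and $Z\succ0$.*

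Since $Z$ determines $y$, we omit $y$. The optimal sets $\mathcal P^*$ and $\mathcal D^*$ are nonempty and compact. Feasible solutions satisfy

$$(X^1-X^2)\bullet(Z^1-Z^2)=0. \tag{1}$$

For each $\mu>0$ exactly one feasible pair $(X(\mu),Z(\mu))$ satisfies

$$X(\mu)Z(\mu)=\mu I. \tag{2}$$

These pairs form the *central path*. As $\mu\downarrow0$ it converges to an optimal pair $(X^*,Z^*)$. We call

$$t:=n-\operatorname{rank}X^*-\operatorname{rank}Z^*$$

the *deficiency*. Strict complementarity means that $t=0$.

If $t=0$, the limit is the analytic center of the optimal set [13]. If $t>0$, this can fail [7]. Halická, de Klerk and Roos [8] proved that $X^*$ and $Z^*$ are always the analytic centers of subsets of the optimal sets, obtained by shifting the semidefinite cones by matrices $F_B^*\succeq0$ and $F_N^*\succeq0$. They also proved that at least one shift is nonzero when $t>0$. Sporre and Forsgren [19] described the limit by an auxiliary convex problem. Da Cruz Neto, Ferreira and Monteiro [5] obtained a log-barrier description when the degenerate blocks are $O(\sqrt\mu)$. Algebraic descriptions of the limit and Puiseux expansions of the path are studied in [2, 3, 14], and Pataki [16] parametrized the data of all instances with $t>0$.

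Without information on the size of the shifts, the theorem of [8] does not locate the limit: every relative interior point of the optimal set is the center for some shift (Lemma 2.1(a) below). We are not aware of earlier work that determines which points actually occur as limits.

In this paper we prescribe the optimal sets and the deficiency $t\ge1$, and ask for the set of all possible limits. We first reduce the question to an eigenvalue problem that does not involve the optimal sets (Theorem 3.1). We then show that the two shifts, suitably normalized, have traces $\delta$ and $t-\delta$, where $\delta$ lies in an explicit finite set $\Delta_t$ (Theorem 4.1). In particular both shifts are nonzero, and we obtain sharp bounds on the distance from the limit to the analytic center (Corollary 4.1).

Our main results are the converse statements, Theorems 6.1 and 6.2. They give the set of possible limit pairs when both optimal sets are polytopes or when $t=1$. They also give the set of possible primal limits when the primal optimal set is a polytope or has dimension at most $t(t+1)/2-2$. In the remaining cases with $\operatorname{rank}Z^*\ge\operatorname{rank}X^*$, they determine the deficiency needed for a given primal limit up to a lower order term.

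## 2 Preliminaries

We use the following result; see [6, 7, 12].

**Theorem 2.1** *The central path has a limit $(X^*,Z^*)$ as $\mu\downarrow0$. This pair is optimal, the range of $X^*$ contains the range of every $X\in\mathcal P^*$, and the range of $Z^*$ contains the range of every $Z\in\mathcal D^*$.*

Put $p=\operatorname{rank}X^*$ and $q=\operatorname{rank}Z^*$. After an orthogonal change of basis, the indices split into sets $B,N,T$ of sizes $p,q,t$, such that primal optimal solutions vanish outside the block $B\times B$ and dual optimal solutions vanish outside $N\times N$. The blocks of a matrix $M$ are denoted by $M_B$, $M_{BN}$, and so on. We identify $\mathcal P^*$ with the set of blocks $X_B$, and $\mathcal D^*$ with the set of blocks $Z_N$.

From now on $t\ge1$. This implies $p,q\ge1$. Indeed, if $X^*=0$, then every dual feasible solution is optimal, so $q=n$. Likewise $Z^*=0$ gives $p=n$.

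The result that we improve is the following; see Theorem 3.1, Lemma 4.2, Corollary 4.1 and Theorem 4.1 of [8].

**Theorem 2.2 (Halická, de Klerk and Roos)** *The limits $\tilde Z_B^*=\lim_{\mu\downarrow0}Z_B(\mu)/\mu$ and $\tilde X_N^*=\lim_{\mu\downarrow0}X_N(\mu)/\mu$ exist and are positive definite. The matrices*

$$F_B^*=X_B^*-(\tilde Z_B^*)^{-1},\qquad F_N^*=Z_N^*-(\tilde X_N^*)^{-1}$$

*are positive semidefinite, and for $t\ge1$ they are not both zero. The point $X_B^*$ maximizes $\ln\det(X-F_B^*)$ over $\{X\in\mathcal P^*:X\succ F_B^*\}$, and $Z_N^*$ maximizes $\ln\det(Z-F_N^*)$ over $\{Z\in\mathcal D^*:Z\succ F_N^*\}$.*

By a *body of order $p$* we mean a compact set $\mathcal K$ that is the intersection of $S^p_+$ with an affine space meeting $S^p_{++}$. Thus $\mathcal P^*$ and $\mathcal D^*$ are bodies of orders $p$ and $q$. The relative interior $\operatorname{ri}\mathcal K$ consists of the positive definite members of $\mathcal K$. Let $\mathcal L(\mathcal K)$ be the linear span of $\mathcal K-\mathcal K$. The *analytic center* $X^a$ maximizes $\ln\det X$ on $\mathcal K$, and is characterized by $(X^a)^{-1}\perp\mathcal L(\mathcal K)$.

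For $\hat X\in\operatorname{ri}\mathcal K$ define

$$\kappa(\hat X):=\max_{X\in\mathcal K}\hat X^{-1}\bullet X-p. \tag{3}$$

This convex function is nonnegative and vanishes only at $X^a$. It is the optimality gap in the equivalence theorem of Kiefer and Wolfowitz [11].

We call $G\in S^p_+$ *admissible at $\hat X$* if $Y:=\hat X^{-1/2}(I+G)\hat X^{-1/2}$ is orthogonal to $\mathcal L(\mathcal K)$. Equivalently,

$$Y\bullet X=p+\operatorname{tr}G\qquad\forall X\in\mathcal K. \tag{4}$$

This is the optimality condition for $\hat X$ to maximize $\ln\det(X-F)$ with the shift $F=\hat X-Y^{-1}\succeq0$. Hence, by Theorem 2.2, the *normalized shifts*

$$G_B:=(X_B^*)^{1/2}\tilde Z_B^*(X_B^*)^{1/2}-I,\qquad G_N:=(Z_N^*)^{1/2}\tilde X_N^*(Z_N^*)^{1/2}-I \tag{5}$$

are admissible at $X_B^*$ and $Z_N^*$. They are similar to $(X_B^*-F_B^*)^{-1}F_B^*$ and $(Z_N^*-F_N^*)^{-1}F_N^*$, respectively.

**Lemma 2.1** *Let $\mathcal K$ be a body of order $p$.*

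*(a) For each $\hat X\in\operatorname{ri}\mathcal K$, the traces of the matrices admissible at $\hat X$ form the interval $[\kappa(\hat X),\infty)$.*

*(b) For any $\gamma_1\ge\dots\ge\gamma_p\ge0$, some point of $\operatorname{ri}\mathcal K$ has an admissible matrix with these eigenvalues.*

*(c) If $\mathcal K$ is not a single point and $\delta>0$, then some $\hat X\in\operatorname{ri}\mathcal K$ with $\kappa(\hat X)=\delta$ has an admissible matrix of rank one and trace $\delta$.*

**Proof:** (a) If $G$ is admissible, then $Y\succeq\hat X^{-1}$, and (4) gives $\kappa(\hat X)\le\operatorname{tr}G$. The maximization problem in (3) is strictly feasible. By strong duality there is $U\succeq0$ with $\hat X^{-1}+U\perp\mathcal L(\mathcal K)$ and $U\bullet\hat X=\kappa(\hat X)$. Then $G=\hat X^{1/2}U\hat X^{1/2}$ is admissible with trace $\kappa(\hat X)$. All larger traces occur, because $G+c(I+G)$ is admissible whenever $G$ is admissible and $c\ge0$.

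(b) Put $\gamma_{p+1}=0$, and let $X_{[k]}$ be the leading $k\times k$ submatrix of $X$. The function

$$\ln\det X+\sum_{k=1}^p(\gamma_k-\gamma_{k+1})\ln\det X_{[k]}$$

tends to $-\infty$ at the relative boundary of $\mathcal K$, so it has a maximizer $\hat X\in\operatorname{ri}\mathcal K$. Its gradient

$$Y=\hat X^{-1}+\sum_k(\gamma_k-\gamma_{k+1})\big(\hat X_{[k]}^{-1}\oplus0\big)$$

is orthogonal to $\mathcal L(\mathcal K)$. Write $\hat X=LL^T$ with $L$ lower triangular. Then $L^T(\hat X_{[k]}^{-1}\oplus0)L=I_k\oplus0$, so $L^TYL=I+\operatorname{diag}(\gamma)$. Thus $\hat X^{1/2}Y\hat X^{1/2}-I$ has the required eigenvalues.

(c) Let $X^0$ be a relative boundary point of $\mathcal K$, and choose $u\ne0$ with $X^0u=0$. Let $\hat X$ maximize $\ln\det X+\delta\ln(u^TXu)$ on $\mathcal K$. The gradient $Y=\hat X^{-1}+\delta uu^T/(u^T\hat Xu)$ gives an admissible matrix of rank one and trace $\delta$. By (4), $\hat X^{-1}\bullet X^0=Y\bullet X^0=p+\delta$. Together with (a), this shows $\kappa(\hat X)=\delta$. $\square$

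For $G\in S^p_+$ we denote the eigenvalues by $\lambda_1(G)\ge\lambda_2(G)\ge\cdots$, with $\lambda_j(G)=0$ for $j>p$, and we put

$$\sigma_t(G):=\sum_{j>t}\lambda_j(G).$$

We will use three classical facts.

- A semialgebraic function of $\mu>0$ either vanishes for all small $\mu$, or equals $c\mu^a(1+o(1))$ as $\mu\downarrow0$, with $c\ne0$ and $a$ rational [4].
- If $k$ linear equations have a positive semidefinite solution, then they have one whose rank $\rho$ satisfies $\rho(\rho+1)/2\le k$ (Barvinok [1], Pataki [15]).
- If a vector $\lambda$ majorizes a vector $s$, then some real symmetric matrix has eigenvalues $\lambda$ and diagonal $s$ (Horn [10]).

## 3 Balanced matrices along the central path

In this section we show that the possible pairs $(G_B,G_N)$ are described by their eigenvalues alone.

A *weight vector* is a vector $\alpha\in[0,1]^n$ that equals $0$ on $B$, equals $1$ on $N$, and lies strictly between $0$ and $1$ on $T$. The position $(i,j)$ has *degree* $(\alpha_i+\alpha_j)/2$. For $M\in S^n$, let $M^{[d]}$ be obtained by keeping the entries of degree $d$ and replacing the others by zero. We call $M\succ0$ *balanced* if, for some weight vector,

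$$M^{[d]}\bullet M^{-1}=0\qquad\text{for all }0<d<1. \tag{6}$$

With such a matrix we associate

$$\Gamma_B(M):=M_B^{1/2}(M^{-1})_BM_B^{1/2}-I,\qquad \Gamma_N(M):=(M^{-1})_N^{1/2}M_N(M^{-1})_N^{1/2}-I.$$

Both are positive semidefinite, since a principal block of $M^{-1}$ dominates the inverse of the corresponding block of $M$.

We first extract a balanced matrix from the central path. The two lemmas below are tools. They combine rescaling by powers of $\mu$, as in [5], with semialgebraicity of the path, as in [2, 3, 7].

**Lemma 3.1** *There are a nonsingular matrix $V$ and a vector $\alpha\in\mathbb Q^n$ such that, with $\Lambda(\mu)=\operatorname{diag}(\mu^{\alpha_i/2})$, the matrix*

$$M(\mu):=\Lambda(\mu)^{-1}V^TX(\mu)V\Lambda(\mu)^{-1}$$

*converges to some $M\succ0$ as $\mu\downarrow0$.*

**Proof:** The function $Q(\mu)=X(\mu)^{1/2}$ is semialgebraic. Hence, for each $v\ne0$,

$$Q(\mu)v=\mu^{a(v)/2}\big(w(v)+o(1)\big)$$

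with $a(v)$ rational and $w(v)\ne0$. Put $a(0)=\infty$. The sets $\{v:a(v)\ge c\}$ are nested subspaces, so $a$ takes finitely many values. For each finite value $c$, choose a basis of a complement of $\{a>c\}$ in $\{a\ge c\}$. Together these vectors form a basis $v_1,\dots,v_n$ of $\mathbb R^n$. Put $\alpha_i=a(v_i)$ and $w_i=w(v_i)$.

The vectors $w_i$ with a common value $\alpha_i=c$ are linearly independent. Otherwise a nontrivial combination of the corresponding $v_i$ would lie in $\{a>c\}$.

By (1) and (2), $X(2\mu)\bullet Z(\mu)+X(\mu)\bullet Z(2\mu)=3n\mu$. Therefore $R(\mu)=Q(2\mu)Q(\mu)^{-1}$ satisfies

$$\|R(\mu)\|_F^2=X(2\mu)\bullet Z(\mu)/\mu\le3n.$$

Let $R$ be a limit point of $R(\mu)$ as $\mu\downarrow0$. From $R(\mu)Q(\mu)v_i=Q(2\mu)v_i$ we get $Rw_i=2^{\alpha_i/2}w_i$. So vectors $w_i$ with different values of $\alpha_i$ lie in different eigenspaces of $R$, and $W=[w_1\cdots w_n]$ is nonsingular. With $V=[v_1\cdots v_n]$ we have $Q(\mu)V\Lambda(\mu)^{-1}\to W$, and thus $M(\mu)\to W^TW\succ0$. $\square$

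**Lemma 3.2** *After the columns of $V$ are reordered, $\alpha$ is a weight vector and $M$ is balanced. Moreover, $\Gamma_B(M)$ and $\Gamma_N(M)$ have the same eigenvalues as $G_B$ and $G_N$, respectively.*

**Proof:** By (2),

$$V^TX(\mu)V=\sum_d\mu^dM(\mu)^{[d]},\qquad V^{-1}Z(\mu)V^{-T}=\sum_d\mu^{1-d}\big(M(\mu)^{-1}\big)^{[d]}. \tag{7}$$

The diagonal entries stay bounded, so $0\le\alpha_i\le1$. In the limit,

$$V^TX^*V=M^{[0]},\qquad V^{-1}Z^*V^{-T}=(M^{-1})^{[1]}.$$

Comparing ranks, exactly $p$ of the $\alpha_i$ equal $0$ and exactly $q$ equal $1$. Hence $\alpha$ is a weight vector after reordering.

For $s>0$, (1) gives $X(s\mu)\bullet Z(\mu)=X^*\bullet Z(\mu)+X(s\mu)\bullet Z^*$. We divide by $\mu$, use (7), and let $\mu\downarrow0$:

$$\sum_ds^d\,M^{[d]}\bullet M^{-1}=X_B^*\bullet\tilde Z_B^*+s\,\tilde X_N^*\bullet Z_N^*.$$

Distinct powers of $s$ are linearly independent, so (6) holds.

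Finally, $X^*Z(\mu)/\mu$ is similar to $M^{[0]}V^{-1}Z(\mu)V^{-T}/\mu$. Both matrices have zero rows outside $B$. Their $B$-blocks $X_B^*Z_B(\mu)/\mu$ and $M_B(M(\mu)^{-1})_B$ therefore have the same characteristic polynomial. Letting $\mu\downarrow0$ proves the claim for $G_B$. The same argument applied to $Z^*X(\mu)/\mu$ proves it for $G_N$. $\square$

Now fix bodies $\mathcal K$ and $\mathcal K'$ of orders $p$ and $q$, and an integer $t\ge1$. An instance has *type* $(\mathcal K,\mathcal K',t)$ if $\mathcal P^*=\mathcal K$, $\mathcal D^*=\mathcal K'$ and its deficiency is $t$. Then $n=p+q+t$, while $m$ is not prescribed.

**Theorem 3.1** *Let $G$ be admissible at $\hat X\in\operatorname{ri}\mathcal K$, and let $G'$ be admissible at $\hat Z\in\operatorname{ri}\mathcal K'$. The following are equivalent.*

*(i) Some instance of type $(\mathcal K,\mathcal K',t)$ has $X_B^*=\hat X$, $Z_N^*=\hat Z$, $G_B=G$ and $G_N=G'$.*

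*(ii) For some balanced matrix $M$ with block sizes $p,q,t$, the matrices $\Gamma_B(M)$ and $\Gamma_N(M)$ have the same eigenvalues as $G$ and $G'$, respectively.*

**Proof:** Lemma 3.2 shows that (i) implies (ii). Assume (ii), and choose orthogonal matrices $O,O'$ with $O\Gamma_B(M)O^T=G$ and $O'\Gamma_N(M)O'^T=G'$. Replace $M$ by $SMS^T$, where

$$S=\hat X^{1/2}OM_B^{-1/2}\ \oplus\ \hat Z^{-1/2}O'(M^{-1})_N^{1/2}\ \oplus\ I_t.$$

This preserves (6), because $S$ mixes only indices of equal weight. The new matrix satisfies

$$\begin{aligned}M_B&=\hat X,&(M^{-1})_B&=\hat X^{-1/2}(I+G)\hat X^{-1/2}\perp\mathcal L(\mathcal K),\\ (M^{-1})_N&=\hat Z,&M_N&=\hat Z^{-1/2}(I+G')\hat Z^{-1/2}\perp\mathcal L(\mathcal K').\end{aligned} \tag{8}$$

Let $\mathcal L\subset S^n$ be the sum of three subspaces with disjoint supports: the space $\mathcal L(\mathcal K)$ placed in the $B$-block, the span of the $M^{[d]}$ with $0<d<1$, and the space $\mathcal L(\mathcal K')^\perp$ placed in the $N$-block. By (6) and (8),

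$$M^{[d]}\in\mathcal L\quad(d>0),\qquad (M^{-1})^{[d]}\in\mathcal L^\perp\quad(d<1).$$

Let $A^1,\dots,A^m$ be a basis of $\mathcal L^\perp$, and put $b_i=A^i\bullet M^{[0]}$ and $C=(M^{-1})^{[1]}$. The linear constraints then read $X\in M^{[0]}+\mathcal L$ and $Z\in C+\mathcal L^\perp$. With $\Lambda(\mu)=\operatorname{diag}(\mu^{\alpha_i/2})$, the matrices

$$X(\mu)=\sum_d\mu^dM^{[d]}=\Lambda(\mu)M\Lambda(\mu),\qquad Z(\mu)=\sum_d\mu^{1-d}(M^{-1})^{[d]}=\mu X(\mu)^{-1}$$

are strictly feasible and satisfy (2). So both assumptions hold, and this is the central path. Its limit is $(\hat X\oplus0\oplus0,\ 0\oplus\hat Z\oplus0)$, and (8) gives $G_B=G$ and $G_N=G'$.

By Theorem 2.1 and complementarity, the primal optimal solutions are exactly the feasible matrices supported on the $B$-block. They form the set $(\hat X+\mathcal L(\mathcal K))\cap S^p_+=\mathcal K$. In the same way, $\mathcal D^*=(\hat Z+\mathcal L(\mathcal K'))\cap S^q_+=\mathcal K'$. $\square$

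## 4 The size of the shifts

We call $(\alpha_1,\dots,\alpha_t)\in(0,1)^t$ *mediated* if, with $\alpha_0=0$ and $\alpha_{t+1}=1$, there are indices $j(i),k(i)\in\{0,\dots,t+1\}$ such that

$$2\alpha_i=\alpha_{j(i)}+\alpha_{k(i)},\qquad \alpha_{j(i)}<\alpha_i<\alpha_{k(i)}\qquad(i=1,\dots,t). \tag{9}$$

The notion, and the cancellation argument in Lemma 4.2(a), come from Reznick's work on sums of squares [18]. Define

$$\Delta_t:=\{\alpha_1+\dots+\alpha_t\ :\ \alpha\text{ is mediated}\},\qquad \theta_t:=t-1+2^{-t}.$$

For example, $\Delta_1=\{\frac12\}$. For $t=2$ the mediated vectors are, up to order, $(\frac12,\frac12)$, $(\frac14,\frac12)$, $(\frac12,\frac34)$ and $(\frac13,\frac23)$. Hence $\Delta_2=\{\frac34,1,\frac54\}$.

**Lemma 4.1** *The set $\Delta_t$ is a finite set of rationals and is invariant under $\delta\mapsto t-\delta$. Its least element is $1-2^{-t}$ and its largest element is $\theta_t$.*

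**Proof:** The maps $j,k$ belonging to a mediated vector determine it. To see this, suppose $h\ne0$ solves the equations in (9) with $h_0=h_{t+1}=0$. Among the indices maximizing $|h_i|$, take one with the largest $\alpha_i$. Then $|h_{k(i)}|=|h_i|$ and $\alpha_{k(i)}>\alpha_i$, a contradiction. So $\alpha$ is the unique solution of one of finitely many rational linear systems.

The symmetry follows by replacing each $\alpha_i$ by $1-\alpha_i$. If $\alpha_1\ge\dots\ge\alpha_t$, then (9) gives $\alpha_1\ge\frac12$ and $\alpha_i\ge\alpha_{i-1}/2$ for $i>1$. Thus $\alpha_i\ge2^{-i}$. The vector $(2^{-1},\dots,2^{-t})$ is mediated, so the minimum is $1-2^{-t}$. The maximum follows by symmetry. $\square$

**Lemma 4.2** *Let $M$ be balanced with weight vector $\alpha$. Then*

*(a) the vector $(\alpha_i)_{i\in T}$ is mediated;*

*(b) $\operatorname{tr}\Gamma_N(M)=\sum_{i\in T}\alpha_i$ and $\operatorname{tr}\Gamma_B(M)=\sum_{i\in T}(1-\alpha_i)$;*

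*(c) $\sigma_t(\Gamma_B(M))\le\operatorname{tr}\Gamma_N(M)$.*

**Proof:** Put $\Phi_{jk}=M_{jk}(M^{-1})_{jk}$. This matrix is symmetric and its rows sum to $1$. By (6), its entries of any degree $d\in(0,1)$ sum to $0$.

(a) Let $i\in T$ and $J=\{j:\alpha_j=\alpha_i\}$. The entries of $\Phi$ in $J\times J$ have degree $\alpha_i$, and their sum is $M_J\bullet(M^{-1})_J>0$. Hence there is another position $(j,k)$ of degree $\alpha_i$, and it has $\alpha_j\ne\alpha_k$.

(b) We evaluate $\sum_{j,k}\frac12(\alpha_j+\alpha_k)\Phi_{jk}$ in two ways. By the row sums it equals $q+\sum_{i\in T}\alpha_i$. Grouped by degree, it equals $M_N\bullet(M^{-1})_N=q+\operatorname{tr}\Gamma_N(M)$. Using $1-\alpha$ in place of $\alpha$ gives the second formula.

(c) Let $P$ be the inverse of the principal submatrix of $M$ on $B\cup N$. Then $P$ is the Schur complement of $(M^{-1})_T$ in $M^{-1}$. Hence $(M^{-1})_N\succeq P_N$, and $(M^{-1})_B-P_B$ is positive semidefinite of rank at most $t$.

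Put $\Gamma'=M_B^{1/2}P_BM_B^{1/2}-I\succeq0$ and $E=\Gamma_B(M)-\Gamma'$. Since $0\preceq E\preceq\Gamma_B(M)$ and $\operatorname{rank}E\le t$, we have $\operatorname{tr}E\le\sum_{j\le t}\lambda_j(\Gamma_B(M))$. Therefore

$$\sigma_t(\Gamma_B(M))\le\operatorname{tr}\Gamma'=-\operatorname{tr}(M_{BN}P_{NB})=M_N\bullet P_N-q\le\operatorname{tr}\Gamma_N(M).\qquad\square$$

We can now make Theorem 2.2 quantitative. The relation $\operatorname{tr}G_B+\operatorname{tr}G_N=t$ is implicit in equation (20) of [8]. What is added here is the way in which $t$ splits.

**Theorem 4.1** *For every instance with deficiency $t\ge1$ there is $\delta\in\Delta_t$ such that*

$$\operatorname{tr}G_B=\delta,\qquad\operatorname{tr}G_N=t-\delta,\qquad\sigma_t(G_B)\le t-\delta.$$

*In particular, both $F_B^*$ and $F_N^*$ are nonzero, and*

$$\kappa(X_B^*)\le\delta\le t-\kappa(Z_N^*).$$

**Proof:** The first line follows from Lemmas 3.2, 4.1 and 4.2. Both traces are at least $1-2^{-t}>0$, so both shifts are nonzero. The last line follows from Lemma 2.1(a). $\square$

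The next corollary bounds the distance to the analytic center independently of the data. Its proof uses an eigenvalue argument of the kind found in [9].

**Corollary 4.1** *Let $t\ge1$, let $X^a$ be the analytic center of $\mathcal P^*$, and put $\theta=\theta_t$. Then*

$$\frac{\det X^a}{\det X_B^*}\le\frac{(1+\theta/p)^p}{1+\theta},\qquad X_B^*\preceq\frac{p(1+\theta)}{p+\theta}\,X^a,$$

$$(X^a)^{-1}\bullet X_B^*+(X_B^*)^{-1}\bullet X^a-2p\le\frac{(p-1)\theta^2}{p(1+\theta)}.$$

**Proof:** If $p=1$, then $\mathcal P^*$ is a point, so let $p\ge2$. By Theorem 4.1 and Lemma 2.1(a), some $G$ of trace $\theta$ is admissible at $X_B^*$. Put $H=(X_B^*)^{-1/2}X^a(X_B^*)^{-1/2}$. Equation (4), applied at $X_B^*$ and at $X^a$, gives

$$(I+G)\bullet H=p+\theta,\qquad\operatorname{tr}H^{-1}=p.$$

By the arithmetic–geometric mean inequality, $\det(I+G)\det H\le(1+\theta/p)^p$. Since $\det(I+G)\ge1+\theta$, the first bound follows.

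Let $h$ be the least eigenvalue of $H$. Then

$$\operatorname{tr}H+\theta h\le p+\theta. \tag{10}$$

The reciprocals of the other eigenvalues sum to $p-1/h>0$, so $\operatorname{tr}H\ge h+(p-1)^2/(p-1/h)$. Substituting this in (10) and multiplying by $ph-1$ gives

$$(h-1)\big(p(1+\theta)h-(p+\theta)\big)\le0.$$

Thus $h\ge(p+\theta)/(p(1+\theta))$, which is the second bound. The left side of the third bound is $\operatorname{tr}H-p$. By (10) it is at most $\theta(1-h)$, and the lower bound on $h$ completes the proof. $\square$

Example 2 in Section 7 shows that all three bounds are sharp for all $p,q,t\ge1$.

## 5 Two families of balanced matrices

By Theorem 3.1, converse results require balanced matrices with prescribed eigenvalues. The first family covers every element of $\Delta_t$, with shifts of rank one.

**Lemma 5.1** *For all $p,q,t\ge1$ and $\delta\in\Delta_t$ there is a balanced matrix $M$ such that $\Gamma_B(M)$ and $\Gamma_N(M)$ have rank one and traces $\delta$ and $t-\delta$.*

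**Proof:** It suffices to treat $p=q=1$, because identity blocks may be appended on the remaining indices of $B$ and $N$. Index the rows by $0,\dots,t+1$, with $B=\{0\}$ and $N=\{t+1\}$. Take a mediated vector with sum $t-\delta$, and indices as in (9). With $E_{jk}$ denoting the matrix units, put

$$H_i=E_{ii}+\varepsilon\big(E_{j(i)k(i)}+E_{k(i)j(i)}\big),\qquad M_x=E_{00}+E_{t+1,t+1}+\sum_{i=1}^tx_iH_i.$$

Fix $\varepsilon>0$ so small that $M_x\succ0$ for $x=(1,\dots,1)$.

The set $\{x:M_x\succeq0\}$ is bounded. Otherwise there is $x\ne0$ with $\sum_ix_iH_i\succeq0$, and the diagonal shows that $x\ge0$. Among the indices with $x_i>0$, take one with the largest $\alpha_i$. Then the diagonal entry of this sum at $k(i)$ is zero, while its entry at $(j(i),k(i))$ is at least $\varepsilon x_i>0$. This is impossible.

Hence $\ln\det M_x$ has a maximizer $x$, and $M=M_x$ satisfies $H_i\bullet M^{-1}=0$ for all $i$. For $0<d<1$ we have $M^{[d]}=\sum_{\alpha_i=d}x_iH_i$, so $M$ is balanced. Lemma 4.2(b) gives the traces, and both are positive. $\square$

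The second family allows shifts of higher rank. Its weights are powers of $\frac12$, as in Sturm's example for error bounds [20]. For positive integers $n_1,\dots,n_r$ with sum $t$, put

$$s_k=\sum_{j>k}2^{k-j}n_j\qquad(k=0,\dots,r).$$

Then

$$s_r=0,\qquad 2s_{k-1}=n_k+s_k\quad(1\le k\le r),\qquad\sum_{k=0}^rs_k=t-s_0, \tag{11}$$

where the last identity follows by summing the recurrence.

**Lemma 5.2** *Let $K=[K_0\ K_1\cdots K_r]$, where $K_0$ is $p\times q$, $K_k$ is $p\times n_k$ for $k\ge1$, and $\|K_k\|_F^2=s_k$ for all $k$. Then there is a balanced matrix $M$ with $\Gamma_B(M)=KK^T$ and $\Gamma_N(M)=K_0^TK_0$.*

**Proof:** Give weight $2^{-k}$ to the indices corresponding to the columns of $K_k$, and put

$$M=\begin{bmatrix}I&K\\K^T&I+K^TK\end{bmatrix},\qquad\text{so that}\qquad M^{-1}=\begin{bmatrix}I+KK^T&-K\\-K^T&I\end{bmatrix}.$$

The product $M_{ij}(M^{-1})_{ij}$ vanishes if $i\ne j$ and $i,j\notin B$. For $k\ge1$, the diagonal positions of weight $2^{-k}$ contribute $n_k+s_k$ in degree $2^{-k}$. For $k\ge0$, the positions occupied by $K_k$ and $K_k^T$ contribute $-2s_k$ in degree $2^{-k-1}$. So (6) follows from (11). The formulas for $\Gamma_B(M)$ and $\Gamma_N(M)$ are immediate. $\square$

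We will need to choose the $n_k$ so that the columns of $K_1,\dots,K_r$ can be short.

**Lemma 5.3** *For every $\lambda\in[0,1]$ and $t\ge1$ there are positive integers $n_1,\dots,n_r$ with sum $t$ such that*

$$s_k\le\lambda n_k\quad(k\ge1),\qquad s_0\le\tfrac12(1-\lambda)t+\sqrt{2t}.$$

**Proof:** Put $c=(1-\lambda)/2$ and $\varphi(t)=ct+\sqrt{2t}$. We use induction on $t$. Let $\ell=\lceil\varphi(t)/(1-c)\rceil$.

Suppose $\ell\ge t$, which includes the case $t=1$. Then $\varphi(t)>(1-c)(t-1)$, so $(1-2c)t<\sqrt{2t}+1\le2\sqrt{2t}$. This means $t/2<\varphi(t)$, and we may take $r=1$, $n_1=t$.

If $\ell<t$, take $n_1=\ell$, followed by the sequence already obtained for $t-\ell$. Then

$$s_1\le\varphi(t-\ell)\le\varphi(t)-c\ell\le(1-2c)\ell=\lambda n_1.$$

Since $\ell\ge\sqrt{2t}$, we have $\sqrt{2t}-\sqrt{2(t-\ell)}\ge\ell/\sqrt{2t}\ge1$. Consequently,

$$2s_0=\ell+s_1\le(1-c)\ell+ct+\sqrt{2(t-\ell)}\le\varphi(t)+1+ct+\sqrt{2t}-1=2\varphi(t).\qquad\square$$

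## 6 The set of attainable limit points

Fix bodies $\mathcal K,\mathcal K'$ of orders $p,q\ge1$ and a deficiency $t\ge1$. We call $(\hat X,\hat Z)\in\operatorname{ri}\mathcal K\times\operatorname{ri}\mathcal K'$ *attainable* if it equals $(X_B^*,Z_N^*)$ for some instance of type $(\mathcal K,\mathcal K',t)$. We call $\hat X$ attainable if it is the first member of an attainable pair.

For polytopes, shifts of rank one suffice. The argument is the one behind Ramana's normal form for polyhedral spectrahedra [17].

**Lemma 6.1** *Let the body $\mathcal K$ be a polytope, and let $G\ne0$ be admissible at $\hat X$. Then some matrix of rank one with the same trace is admissible at $\hat X$.*

**Proof:** Put $U=\hat X^{-1/2}G\hat X^{-1/2}$. It suffices to find $u$ with $u^TXu=U\bullet X$ on $\mathcal K$, since $\hat X^{1/2}uu^T\hat X^{1/2}$ then has the required properties. This is trivial if $\mathcal K$ is a point, so assume it is not.

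By compactness, the affine hull of $\mathcal K$ does not contain $0$. Within $\operatorname{span}\mathcal K$, the cone generated by $\mathcal K$ is therefore given by inequalities $\ell_i(X)\ge0$, one for each facet $\mathcal F_i$ of $\mathcal K$. Here $\ker\ell_i=\operatorname{span}\mathcal F_i$, and no two of the $\ell_i$ are proportional.

A relative interior point of $\mathcal F_i$ is singular. A nonzero vector $u_i$ in its kernel is annihilated by every member of $\mathcal F_i$. Hence $Xu_i=\ell_i(X)w_i$ on $\operatorname{span}\mathcal K$ for some vector $w_i$. For $i\ne j$, the linear form $u_j^TXu_i$ is a multiple of both $\ell_i$ and $\ell_j$, so it is zero. Also $u_i^TXu_i=c_i\ell_i(X)$, and evaluation at $\hat X$ shows $c_i>0$.

Since $U\bullet X\ge0$ on $\mathcal K$, Farkas' lemma gives $U\bullet X=\sum_i\beta_i\ell_i(X)$ on $\operatorname{span}\mathcal K$, with $\beta_i\ge0$. Take $u=\sum_i(\beta_i/c_i)^{1/2}u_i$. $\square$

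**Theorem 6.1** *Let $\mathcal K,\mathcal K'$ be bodies and let $t\ge1$.*

*(a) Every attainable pair satisfies*

$$\kappa(\hat X)\le\delta\le t-\kappa(\hat Z)\qquad\text{for some }\delta\in\Delta_t. \tag{12}$$

*(b) For every $\delta\in\Delta_t$ there is an attainable pair such that $\kappa(\hat X)=\delta$ unless $\mathcal K$ is a point, and $\kappa(\hat Z)=t-\delta$ unless $\mathcal K'$ is a point.*

*(c) If $\mathcal K$ and $\mathcal K'$ are polytopes, then a pair in $\operatorname{ri}\mathcal K\times\operatorname{ri}\mathcal K'$ is attainable if and only if (12) holds.*

*(d) If $t=1$, then a pair in $\operatorname{ri}\mathcal K\times\operatorname{ri}\mathcal K'$ is attainable if and only if its two members have admissible matrices of trace $\frac12$ with the same nonzero eigenvalues, counted with multiplicity.*

**Proof:** Part (a) is contained in Theorem 4.1.

By Lemma 5.1 and Theorem 3.1, a pair is attainable whenever its members have admissible matrices of rank one with traces $\delta$ and $t-\delta$, where $\delta\in\Delta_t$. For (b), such points are supplied by Lemma 2.1(c). If a body is a point, every positive semidefinite matrix is admissible there. For (c), condition (12) and Lemma 2.1(a) give admissible matrices with these traces, and Lemma 6.1 reduces their ranks to one.

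For (d), sufficiency follows from Theorem 3.1 and Lemma 5.2 with $r=n_1=1$. We take $K_1=0$, and choose $K_0$ so that its nonzero squared singular values are the common eigenvalues.

For necessity, let $M$ be the matrix of Lemma 3.2 and let $T=\{i\}$. Then $\alpha_i=\frac12$ by Lemma 4.2(a). Condition (6) in degrees $\frac14$ and $\frac34$, together with $\sum_jM_{ij}(M^{-1})_{ij}=1$, gives $M_{ii}(M^{-1})_{ii}=1$. By the Schur complement formula for $(M^{-1})_{ii}$, this forces $M_{ij}=0$ for all $j\ne i$. It follows that

$$M_B(M^{-1})_B-I=-M_{BN}(M^{-1})_{NB},\qquad (M^{-1})_NM_N-I=-(M^{-1})_{NB}M_{BN}.$$

The right sides have the same nonzero eigenvalues, and hence so do $G_B$ and $G_N$. Their traces equal $\frac12$ by Theorem 4.1. $\square$

We turn to the primal limit alone, where the dual optimal set may be arbitrary. Define

$$\tau_t(\hat X):=\min\{\operatorname{tr}G+\sigma_t(G)\ :\ G\text{ is admissible at }\hat X\}.$$

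The minimum exists because the sublevel sets are compact. By Lemma 2.1(a), $\kappa\le\tau_t\le2\kappa$.

**Theorem 6.2** *Let $\mathcal K,\mathcal K'$ be bodies of orders $p,q$, let $t\ge1$, and let $\hat X\in\operatorname{ri}\mathcal K$.*

*(a) Suppose that $\mathcal K$ is a polytope or that $\dim\mathcal K\le t(t+1)/2-2$; the latter holds whenever $t>p$. Then $\hat X$ is attainable if and only if*

$$\kappa(\hat X)\le t-1+2^{-t}.$$

*(b) If $q\ge p$ and $\kappa(\hat X)\le t/2$, then $\hat X$ is attainable.*

*(c) If $\hat X$ is attainable, then $\tau_t(\hat X)\le t$. If $q\ge p$ and $\tau_t(\hat X)\le t-\sqrt{8t}$, then $\hat X$ is attainable.*

**Proof:** The necessary conditions in (a) and (c) follow from Theorem 4.1. By Lemma 2.1(b), any prescribed nonnegative eigenvalues occur for an admissible matrix at some point of $\operatorname{ri}\mathcal K'$. So Theorem 3.1 has the following consequence.

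> $(*)$ If some matrix admissible at $\hat X$ has the same eigenvalues as $\Gamma_B(M)$ for a balanced $M$, then $\hat X$ is attainable.

(a) The remark about $t>p$ follows from $\dim\mathcal K\le p(p+1)/2-1$. Let $\kappa(\hat X)\le\theta_t$. Then some $G$ of trace $\theta_t$ is admissible. If $\mathcal K$ is a polytope, apply Lemmas 6.1 and 5.1 and $(*)$.

Now assume the dimension bound, which forces $t\ge2$. Admissibility and the value of the trace impose $\dim\mathcal K+1<t(t+1)/2$ linear equations on $G\succeq0$. By the Barvinok–Pataki bound we may assume $\operatorname{rank}G\le t-1$.

Take $r=t$ and $n_1=\dots=n_t=1$. Then $s_k=1-2^{k-t}<1$ and $s_0+\dots+s_{t-1}=\theta_t$. For $1\le j\le t-1$, the $j$ largest eigenvalues of $G$ sum to at least $j\theta_t/(t-1)>j$. Thus $(\lambda_1(G),\dots,\lambda_t(G))$ majorizes $(s_0,\dots,s_{t-1})$.

By Horn's theorem, some positive semidefinite $t\times t$ matrix has these eigenvalues and this diagonal. Its rank is at most $p$, so it is the Gram matrix of vectors $g_0,\dots,g_{t-1}\in\mathbb R^p$. Put $K_0=[g_0\ 0\cdots0]$, $K_k=g_k$ for $1\le k<t$, and $K_t=0$. Then $KK^T$ has the same eigenvalues as $G$, and Lemma 5.2 and $(*)$ apply.

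(b) Choose an admissible $G$ of trace $t/2$. Since $q\ge p$, we can write $G=K_0K_0^T$ with $K_0$ of size $p\times q$. Apply Lemma 5.2 with $r=1$, $n_1=t$, $K_1=0$, and then $(*)$.

(c) Let $G$ attain $\tau_t(\hat X)\le t-\sqrt{8t}$, and put $\lambda=\frac1t\sum_{j\le t}\lambda_j(G)$. Then $\lambda\in[0,1]$ and $\tau_t(\hat X)=2\operatorname{tr}G-t\lambda$. Choose $n_1,\dots,n_r$ by Lemma 5.3. Then

$$\operatorname{tr}G\le\tfrac12(1+\lambda)t-\sqrt{2t}\le t-s_0.$$

So for a suitable $c\ge0$, the admissible matrix $\bar G=G+c(I+G)\succeq G$ has trace $t-s_0$.

By Horn's theorem there is a $p\times t$ matrix $K'$ whose columns all have squared length $\lambda$, and such that $K'^TK'$ has eigenvalues $\lambda_1(G),\dots,\lambda_t(G)$. After multiplying $K'$ on the left by an orthogonal matrix, we have $K'K'^T\preceq G$. Since $s_k\le\lambda n_k$, shortening the columns of $K'$ yields $[K_1\cdots K_r]$ with $\|K_k\|_F^2=s_k$ and $\sum_{k\ge1}K_kK_k^T\preceq G$.

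The matrix $\bar G-\sum_{k\ge1}K_kK_k^T$ is positive semidefinite, and by (11) its trace is $s_0$. As $q\ge p$, it equals $K_0K_0^T$ for a $p\times q$ matrix $K_0$. Then $KK^T=\bar G$, and Lemma 5.2 and $(*)$ complete the proof. $\square$

## 7 Examples

The first example computes the attainable set for segments. The other two show that the constants above cannot be improved.

**Example 1:** Let $\mathcal K=\mathcal K'=\{\operatorname{diag}(x,1-x):0\le x\le1\}$. The analytic center is at $x=\frac12$, and

$$\kappa(\operatorname{diag}(x,1-x))=\frac1{\min(x,1-x)}-2.$$

Denote the primal and dual parameters by $x$ and $z$. For $t=1$, Theorem 6.1(c) shows that the attainable pairs form the square $[\frac25,\frac35]^2$. Example 1 of [8] has $t=1$, this segment as its dual optimal set, and limit $z=\frac35$. By Theorem 4.1, no instance with that optimal set and deficiency has its limit farther from the center.

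For $t=2$ and $x,z\le\frac12$, the pair $(x,z)$ is attainable exactly when it is componentwise at least one of

$$\big(\tfrac4{11},\tfrac4{13}\big),\qquad\big(\tfrac13,\tfrac13\big),\qquad\big(\tfrac4{13},\tfrac4{11}\big).$$

The attainable set is therefore not convex. Its boundary in this quadrant is a staircase with one step for each element of $\Delta_2$. $\square$

**Example 2:** Let $\mathcal K=\{X\in S^p_+:\operatorname{tr}X=p\}$, so that $X^a=I$. Let $\mathcal K'$ and $t\ge1$ be arbitrary, and put $\theta=\theta_t$. At the point

$$\hat X=\frac p{p+\theta}\,(I+\theta e_1e_1^T)$$

the matrix $\theta e_1e_1^T$ is admissible. So $\hat X$ is attainable by Lemma 5.1 and $(*)$. Substitution shows that the first and third bounds of Corollary 4.1 hold with equality, and that the second is tight in the direction $e_1$. $\square$

**Example 3:** Take the same body with $p>t+1$. Let $\Pi=I-e_1e_1^T$ and $\eta>0$, and let $\hat X$ be the multiple of $I+\frac\eta{p-1}\Pi$ that lies in $\mathcal K$. The admissible matrices are $c\big(I+\frac\eta{p-1}\Pi\big)-I$ with $c\ge1$. Hence

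$$\kappa(\hat X)=\eta,\qquad\tau_t(\hat X)=\eta\Big(2-\frac t{p-1}\Big).$$

If $\eta>t/2$ and $p$ is large, then $\tau_t(\hat X)>t$, so $\hat X$ is not attainable for any $\mathcal K'$. Thus the constant $t/2$ in Theorem 6.2(b) is best possible. Since $\theta_t>t/2$ for $t\ge2$, the hypothesis on $\mathcal K$ in Theorem 6.2(a) cannot be omitted. $\square$

## 8 Concluding remarks

The deficiency $t$ controls how far the central path can end from the analytic center. It is shared between the primal and dual problems in one of finitely many ways, and each of these ways occurs for every pair of optimal sets. We close with three remarks.

- By Theorem 6.1(b), the optimal sets and the deficiency force the primal path to converge to the analytic center in only two cases: when $t=0$, and when $\mathcal P^*$ is a point. Any other sufficient condition, such as the block diagonal condition of [8], must use further information about the data.

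- For $t=1$ and $q\ge p$, Theorems 4.1 and 6.2(b) show that the attainable primal limits are exactly the points with $\kappa\le\frac12$, whatever the optimal sets are.

- Theorem 3.1 is exact in all cases, but we have not evaluated it explicitly in all cases. For $t\ge2$ and a nonpolyhedral optimal set of large dimension, the two conditions in Theorem 6.2(c) differ by $\sqrt{8t}$. We do not know the smallest possible gap.
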